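\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{Detection boundaries for monitoring RCA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small a shift in the mean coefficient of a Random Coefficient Autoregressive model can be detected online, after a training sample of size $m$. The CUSUM procedures of Horv\'ath and Trapani are consistent above the order $m^{-1/2}$ in every regime. We show that the true boundary depends on the tail index $\kappa$ of the observations (zero under nonstationarity) and on the order $\theta\in[0,2]$ of the coefficient law ($0$ for an atom, $1$ for the uniform, $2$ for the Gaussian). If $\theta+\kappa>0$, the boundary is $m^{-1/\min(2,\theta+\kappa)}$, except that it is $(m\log m)^{-1/2}$ when $\theta+\kappa=2$ and $\theta<2$. The lower bound covers all monitoring schemes, and an oracle scheme matches it exactly. If $\theta=\kappa=0$, the boundary is exponentially small in $m$ or in $m^{1/2}$, and we find the limiting power envelope. We assume a change at a time of order $m$, independent errors and a smooth additive error. For $\theta<2$ the coefficient is bounded and, under nonstationarity, its modulus is nondegenerate and bounded away from zero. We also construct a detector which uses neither the coefficient law nor the regime. It attains the envelope when $\theta=\kappa=0$. It comes within logarithmic factors of the other boundaries below $m^{-1/2}$, provided that the singularity of the coefficient law is visible on an interval and, under stationarity, that the additive error has exponential tails.
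\end{abstract}

\maketitle

\section{Introduction}

Asset prices during a bubble, and case counts during an epidemic, grow at rates which are themselves random. Such a rate need not have a smooth distribution: in the bubble model of \citet{bw82}, for instance, it takes only two values. A natural framework for these series is the Random Coefficient Autoregressive (RCA) model
\begin{equation}\label{rca}
y_i=(\beta_i+\epsilon_{i,1})y_{i-1}+\epsilon_{i,2},\qquad i\geq 1 .
\end{equation}
One of its attractions is that the mean coefficient has root-$m$ consistent, asymptotically normal estimators both when $y_i$ is stationary and when it explodes (\citealp{ahs06}; \citealp{bhl09}; \citealp{ah11}). \citet{ht23} use this to monitor $\beta_i$ in real time, through weighted CUSUMs of Weighted Least Squares (WLS) residuals. By their Theorem 3.7, after a training sample of size $m$, a shift $\Delta_m$ occurring at a time of order $m$ is detected with probability tending to one as soon as
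\begin{equation}\label{ht}
m^{1/2}|\Delta_m|\rightarrow\infty ,
\end{equation}
whatever the regime. They give no lower bound, and they remark on the lack of optimality results in the monitoring of bubbles.

There are reasons to expect that (\ref{ht}) is the last word. The stationary RCA model is locally asymptotically normal under the conditions of \citet{ks96}, and for the mean of sub-Gaussian observations the minimax delay is of order $\Delta_m^{-2}$ up to logarithms \citep{ypwr23}. Work on faster CUSUM monitoring concerns the choice of weights (\citealp{ah04}; \citealp{grt24}), and \citet{bht26} monitor general changes in distribution. On the other hand, two separate mechanisms are known to beat the root-$m$ rate in estimation. One is a singular error law: see \citet{ih81} and \citet{cv25} for independent data, and \citet{gj22} for autoregressions. The other is a heavy-tailed regressor: see \citet{dkl92}. We are not aware of a result which determines the detection boundary in (\ref{rca}), or which improves on (\ref{ht}).

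\medskip
\textit{Main contributions}
\medskip

We show that the two mechanisms interact in (\ref{rca}), and that their exponents add. The reason can be read from the ratios
\begin{equation}\label{ratio}
r_i=\frac{y_i}{y_{i-1}}=\beta_i+\epsilon_{i,1}+\frac{\epsilon_{i,2}}{y_{i-1}} .
\end{equation}
Suppose that a shift by $\delta$ moves the law of $\epsilon_{i,1}$ by a squared Hellinger distance of order $\delta^{\theta}$. The last term in (\ref{ratio}) blurs this, unless $|y_{i-1}|$ is at least of order $1/\delta$. That happens with frequency $\delta^{\kappa}$, where $\kappa$ is the tail index of $y_i$. Large observations thus supply information $\delta^{\theta+\kappa}$ per period, against $\delta^2$ for typical ones. This is so even when $\epsilon_{i,2}$ is Gaussian and every transition density is smooth.

Under the assumptions of Section \ref{asy}, we obtain three results. First, when $\theta+\kappa>0$, we give a necessary and sufficient condition for consistent detection, and for consistent detection within a given delay. Condition (\ref{ht}) cannot be weakened if $\theta=2$ or $\theta+\kappa>2$, and it can be in every other case. Sufficiency is proved with a scheme tailored to the alternative. Second, when the coefficient has an atom and the series is nonstationary, we show that exponentially small shifts are detectable, and we derive the exact limiting power envelope. Third, we propose a feasible detector whose false alarm probability vanishes for every coefficient law and in every regime. It attains the envelope just mentioned. Under an interval condition on the coefficient law, and a tail condition in the stationary case, it also reaches the other improved boundaries up to logarithms.

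Section \ref{model} describes the problem and the detector. The main results are in Section \ref{asy}, and atoms under nonstationarity are treated in Section \ref{atoms}. Section \ref{examples} gives examples and Section \ref{concl} concludes. Lemmas and proofs are in Sections \ref{lemmas} and \ref{proofs}.

NOTATION. We write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance, and $\dtv$ for the total variation distance, so that $\dtv\leq\sqrt2H$. A \textit{block} $(t,n]$ is the set of integers $t+1,\dots,n$. For a compact interval $I=[a,b]$, possibly a single point, $I^{[t]}=[a-t,b+t]$. $W$ is a standard Wiener process. Positive constants $c,c',C$ may vary between occurrences. They may depend on the error laws, on $\beta_0$, $y_0$ and on $\sup_m k^*/m$, but not on $m$.

\section{Monitoring an RCA model for small changes}\label{model}

We consider (\ref{rca}) with a nonrandom initial value $y_0$.

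\begin{assumption}\label{a-iid}
The pairs $(\epsilon_{i,1},\epsilon_{i,2})$, $-\infty<i<\infty$, are i.i.d., and both components have mean zero and a finite, positive variance.
\end{assumption}

Let $F$ be the law of $\epsilon_{0,1}$, and $F_\delta$ the law of $\epsilon_{0,1}+\delta$.

\subsection{Hypotheses and monitoring schemes}

We denote by $P_\beta$ the law of the observations when $\beta_i=\beta$ for all $i$. The alternative, whose law we denote by $Q_m$, is that of \citet{ht23}:
\begin{equation}\label{alt}
\beta_i=\begin{cases}\beta_0, & i\leq n^*=m+k^*,\\ \beta_A=\beta_0+\Delta_m, & i>n^*.\end{cases}
\end{equation}
Throughout, $\beta_0$ is fixed, $0\leq k^*=O(m)$, and $0\neq\Delta_m\rightarrow0$. We abbreviate $\Delta=|\Delta_m|$.

A \textit{monitoring scheme} is a sequence of random times $\tau_m\in\{1,2,\dots,\infty\}$ such that $\{\tau_m\leq k\}$ is determined by $y_1,\dots,y_{m+k}$. This includes open-ended and closed-ended procedures. A scheme has \textit{level} $\alpha$ if, for some $\eta>0$,
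\begin{equation}\label{level}
\limsup_{m\rightarrow\infty}\ \sup_{|\beta-\beta_0|\leq\eta}P_\beta\{\tau_m<\infty\}\leq\alpha .
\end{equation}
The supremum reflects the fact that the null hypothesis does not specify the coefficient.

\subsection{A detector based on ratios}

The detector has one input, an envelope for the additive errors.

\begin{assumption}\label{a-env}
The sequence $K_n$ is nondecreasing, $1\leq K_n\leq n$, $K_n\rightarrow\infty$, and $\sum_nP\{|\epsilon_{0,2}|>K_n\}<\infty$.
\end{assumption}

The choice $K_n=n^{1/2}$ is always valid under Assumption \ref{a-iid}. If $|\epsilon_{0,2}|$ has a finite exponential moment, so is $K_n=1+\log^2n$.

For a block $\cB$ and a height $u\geq1$, let
\[
N_{\cB}(u)=\#\{i\in\cB:|y_{i-1}|\geq u\},
\]
and let $\widehat F_{\cB,u}$ be the empirical law of the corresponding ratios $r_i$. At time $n=m+k$, the detector is
\begin{equation}\label{det}
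T_m(k)=\sup\frac{\widehat F_{\cB,u}(I)^{1/2}-\widehat F_{\cB',u}\big(I^{[2K_n/u]}\big)^{1/2}}{N_{\cB}(u)^{-1/2}+N_{\cB'}(u)^{-1/2}} .
\end{equation}
The supremum runs over all compact intervals $I$; over the pairs $\{\cB,\cB'\}=\{(0,t],(t,n]\}$, $m\leq t<n$, in either order; and over the heights $u=2^j$, $0\leq j\leq n^2$, for which both counts are positive. An empty supremum is zero. The stopping rule is
\begin{equation}\label{stop}
\widehat\tau_m=\inf\big\{k\geq1:T_m(k)>6\log^{1/2}(m+k)\big\},\qquad \inf\emptyset=\infty .
\end{equation}
The idea of adapting to an unknown singularity by comparing interval counts is taken from \citet{cv25}, who study location estimation with independent data. The scan over heights, with a tolerance that shrinks as the height grows, is what adapts it to (\ref{rca}).

\section{Asymptotics}\label{asy}

Let $\gamma=E\log|\beta_0+\epsilon_{0,1}|\in[-\infty,\infty)$. If $\gamma<0$, then (\ref{rca}) with $\beta_i=\beta_0$ has a stationary solution $\overline y_i$ \citep{ahs06}. We refer to $\gamma\geq0$ as the nonstationary case. Define
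\[
\kappa=\begin{cases}\sup\{s>0:E|\beta_0+\epsilon_{0,1}|^s<1\}\in(0,\infty], & \gamma<0,\\ 0, & \gamma\geq0 .\end{cases}
\]
This is the tail index of \citet{k73} and \citet{g91}. The next three assumptions are needed only for the results on power.

\begin{assumption}\label{a-g}
(i) $\epsilon_{0,1}$ and $\epsilon_{0,2}$ are independent; (ii) $E|\epsilon_{0,2}|^\nu<\infty$ for some $\nu>2$; (iii) $\epsilon_{0,2}$ has an absolutely continuous density $g$, with $\int_{\{g>0\}}(1+x^2)g'(x)^2/g(x)\,dx<\infty$.
\end{assumption}

\begin{assumption}\label{a-F}
$F$ has order $\theta\in[0,2]$, in one of the following senses: (i) $\theta=0$, and $F$ has an atom; (ii) $0<\theta<2$, $F$ has a density $f$, and $c|\delta|^\theta\leq H^2(F,F_\delta)\leq C|\delta|^\theta$ for all small $|\delta|$; (iii) $\theta=2$, and $H^2(F,F_\delta)\leq C\delta^2$.
\end{assumption}

\begin{assumption}\label{a-bd}
If $\theta<2$, then $\epsilon_{0,1}$ is bounded. If $\theta<2$ and $\gamma\geq0$, then, in addition, $|\beta_0+\epsilon_{0,1}|$ is bounded away from zero and is not a.s. constant.
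\end{assumption}

Assumption \ref{a-g} allows for Gaussian and Laplace errors, and for Student errors with more than two degrees of freedom. It implies that $g$ is bounded. In Assumption \ref{a-F}, a law with finite Fisher information has order $2$, and a uniform law has order $1$. A centred Beta$(a,b)$ law with $\min(a,b)<2$ has order $\min(a,b)$; see \citet[Chapters V--VI]{ih81} for singularities of this kind.

\subsection{Asymptotics under the null}

\begin{theorem}\label{t-null}
Let Assumptions \ref{a-iid} and \ref{a-env} hold. Then
\[
\sup_{\beta\in\mathbb R}P_\beta\{\widehat\tau_m<\infty\}\leq\frac{32}{m^2}+P\Big\{\max_{1\leq i\leq n}|\epsilon_{i,2}|>K_n\text{ for some }n>m\Big\}\rightarrow0 .
\]
\end{theorem}

Thus $\widehat\tau_m$ has level $0$. It can be run alongside any CUSUM procedure without altering the asymptotic size of the latter.

\subsection{Asymptotics under the alternative}

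Here we take $\theta+\kappa>0$. For $0<\delta\leq1/e$, define
\begin{equation}\label{omega}
\omega(\delta)=\begin{cases}
\delta^{\theta+\kappa}, & \theta+\kappa<2,\\
\delta^2\log(1/\delta), & \theta+\kappa=2\text{ and }\theta<2,\\
\delta^2, & \theta+\kappa>2\text{ or }\theta=2,
\end{cases}
\end{equation}
and let $\Lambda(x)=\max(1-x^{1/3},e^{-x}/4)$. We start from the lower bounds.

\begin{theorem}\label{t-lower}
Let Assumptions \ref{a-iid} and \ref{a-g}--\ref{a-bd} hold, with $\theta+\kappa>0$. There is a constant $C$ such that, for all large $m$, every monitoring scheme satisfies
\begin{align}
P_{\beta_A}\{\tau_m<\infty\}+Q_m\{\tau_m=\infty\}&\geq\Lambda\big(Cm\,\omega(\Delta)\big),\label{low1}\\
P_{\beta_0}\{\tau_m\leq k^*+\ell\}+Q_m\{\tau_m>k^*+\ell\}&\geq\Lambda\big(C\ell\,\omega(\Delta)\big)\quad\text{for all }\ell\geq1.\label{low2}
\end{align}
\end{theorem}

By (\ref{low1}), if $m\,\omega(\Delta)\rightarrow0$, no scheme has asymptotic power above its level, however long monitoring goes on. Inequality (\ref{low2}) bounds the delay. For horizons of order $m$, it also gives the same conclusion when the size is controlled only at $\beta_0$. Both bounds are of the right order.

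\begin{theorem}\label{t-exact}
Let the conditions of Theorem \ref{t-lower} hold, and let $\ell_m$ be positive integers.
\begin{itemize}
\item[(i)] A scheme of level $0$ with $Q_m\{\tau_m<\infty\}\rightarrow1$ exists if and only if $m\,\omega(\Delta)\rightarrow\infty$.
\item[(ii)] A scheme of level $0$ with $Q_m\{k^*<\tau_m\leq k^*+\ell_m\}\rightarrow1$ exists if and only if $\min(m,\ell_m)\,\omega(\Delta)\rightarrow\infty$.
\end{itemize}
\end{theorem}

Solving $m\,\omega(\Delta)=1$ gives the boundary $m^{-1/\min(2,\theta+\kappa)}$, or $(m\log m)^{-1/2}$ in the middle case of (\ref{omega}).

The scheme in the proof of Theorem \ref{t-exact} is an oracle. It satisfies (\ref{level}), but it is built from $F$, $g$, $\beta_0$, $\Delta_m$ and $k^*$. The rule $\widehat\tau_m$ uses only the envelope $K_n$. For it to have power, the singularity of $F$ should be visible on one interval.

\begin{assumption}\label{a-int}
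There is a $c_0\in(0,1)$ such that, for every small $\delta>0$, some compact interval $I$ satisfies $F(I)\geq c_0\delta^\theta$ and
\[
\min\big\{F(I^{[c_0\delta]}+\delta),\,F(I^{[c_0\delta]}-\delta)\big\}\leq(1-c_0)F(I).
\]
\end{assumption}

This is automatic when $\theta=0$: take $I$ to be an atom. It also holds if the support of $F$ has an endpoint such that the mass within distance $t$ of it is at least $ct^\theta$ for small $t$: take the interval of length $\delta/4$ at that end. The uniform and Beta laws above are therefore covered.

\begin{theorem}\label{t-feas}
Let Assumptions \ref{a-iid}, \ref{a-env} and \ref{a-g}--\ref{a-int} hold, with $\theta<2$ and $0<\theta+\kappa\leq2$. Suppose that $\Delta\leq m^{-\zeta}$ for some $\zeta>0$, and that the integers $\ell_m\leq m/2$ satisfy
\begin{equation}\label{feas}
\frac{\ell_m\,\Delta^{\theta+\kappa}}{K_{n^*+m}^{\kappa}\log m}\rightarrow\infty .
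\end{equation}
Then $Q_m\{k^*<\widehat\tau_m\leq k^*+\ell_m\}\rightarrow1$.
\end{theorem}

Under nonstationarity, (\ref{feas}) differs from the condition in Theorem \ref{t-exact} by a factor $\log m$, for any envelope. Under stationarity, with exponential tails and $K_n=1+\log^2n$, the factor is at most of order $(\log m)^{2+2\kappa}$. Shifts which are not polynomially small are already covered by (\ref{ht}).

\section{Atoms in the nonstationary case}\label{atoms}

It remains to consider $\theta=\kappa=0$. A few large observations now locate the atom almost exactly, so what matters is whether the series reached the height $1/\Delta$ before the change. Let $v^2=\operatorname{Var}(\log|\beta_0+\epsilon_{0,1}|)>0$, and
\[
\Psi(x)=\begin{cases}P\{W(1)>x\}, & \gamma>0,\\ P\{\sup_{0\leq t\leq1}|W(t)|>x\}, & \gamma=0 .\end{cases}
\]

\begin{theorem}\label{t-atom}
Let Assumptions \ref{a-iid} and \ref{a-g}--\ref{a-bd} hold, with $\theta=0$ and $\gamma\geq0$. Suppose that
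\[
\frac{\log(1/\Delta)-\gamma n^*}{v\sqrt{n^*}}\rightarrow x\in\mathbb R,
\]
where $x>0$ if $\gamma=0$.
\begin{itemize}
\item[(i)] Every scheme of level $\alpha$ satisfies $\limsup_m Q_m\{\tau_m<\infty\}\leq\alpha+\Psi(x)$.
\item[(ii)] If Assumption \ref{a-env} also holds, then $Q_m\{\widehat\tau_m<\infty\}\rightarrow\Psi(x)$.
\end{itemize}
\end{theorem}

Hence $\Psi$ is the limiting power envelope for schemes of level $0$, and the feasible rule attains it, for example with $K_n=n^{1/2}$. The limiting power is strictly between zero and one, although the false alarm probability vanishes.

\section{Examples}\label{examples}

Table \ref{tab} compares three laws for $\epsilon_{0,1}$: Gaussian, uniform, and two-point on $\pm\sigma_1$. In the last two cases we take $\beta_0$ large enough for the coefficient to be positive and bounded away from zero. Then $\kappa=2$ means $\beta_0^2+E\epsilon_{0,1}^2=1$, and $\kappa=1$ means $\beta_0=1$, which is the stochastic unit root.

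\begin{table}[h]
\caption{Order of the smallest detectable shift.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
 & Gaussian ($\theta=2$) & Uniform ($\theta=1$) & Two-point ($\theta=0$)\\
\midrule
$\kappa>2$ & $m^{-1/2}$ & $m^{-1/2}$ & $m^{-1/2}$\\
$\kappa=2$ & $m^{-1/2}$ & $m^{-1/2}$ & $(m\log m)^{-1/2}$\\
$1<\kappa<2$ & $m^{-1/2}$ & $m^{-1/2}$ & $m^{-1/\kappa}$\\
$\kappa=1$ & $m^{-1/2}$ & $(m\log m)^{-1/2}$ & $m^{-1}$\\
$0<\kappa<1$ & $m^{-1/2}$ & $m^{-1/(1+\kappa)}$ & $m^{-1/\kappa}$\\
$\gamma=0$ & $m^{-1/2}$ & $m^{-1}$ & $\exp(-xv\sqrt{n^*})$\\
$\gamma>0$ & $m^{-1/2}$ & $m^{-1}$ & $\exp(-\gamma n^*-xv\sqrt{n^*})$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize In the two exponential entries, the best limiting power at level $0$ is $\Psi(x)$.}
\end{table}

The first column is the design used in the simulations of \citet{ht23}, and there their condition (\ref{ht}) is optimal in all regimes. With a uniform coefficient, it is optimal exactly when $\beta_0<1$. With a two-point coefficient, it is optimal exactly when $\beta_0^2+\sigma_1^2<1$. At the stochastic unit root, three coefficient laws with the same mean and variance have three different boundaries.

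\section{Discussion and conclusions}\label{concl}

WLS monitoring offers the same guarantee in every regime, but the information in the data is not the same in every regime. Under our assumptions, the sum $\theta+\kappa$ determines how far (\ref{ht}) can be improved.

The gains concern the alternative (\ref{alt}), which translates the coefficient law. They need not extend to other ways of changing its mean. For bounded $\epsilon_{0,1}$, reweighting $F$ by $1+\delta x/E\epsilon_{0,1}^2$ moves the mean by $\delta$ at a squared Hellinger distance of only $O(\delta^2)$. Our results are theoretical, and the constant in (\ref{stop}) is conservative. We do not treat covariates, and we leave open whether a scheme which does not know $F$ must pay the extra factors in (\ref{feas}).

\appendix

\section{Preliminary lemmas}\label{lemmas}

Assumptions \ref{a-iid} and \ref{a-g}--\ref{a-bd} are in force in Lemmas \ref{l-hell} and \ref{l-tail}--\ref{l-growth}. We write $A_i=\beta_0+\epsilon_{i,1}$. The variables $\xi,\xi',\xi_0,\xi_1,\dots$ have density $g$, and are independent of each other and of the $A_i$.

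Let $h(y,\delta)$ be the Hellinger distance between the laws of $(\beta+\epsilon_{0,1})y+\xi$ and $(\beta+\delta+\epsilon_{0,1})y+\xi$. It does not depend on $\beta$ or on the sign of $\delta$. For $0<\delta\leq1$, put
\[
w(y,\delta)=\min\big\{\delta^\theta,\ \delta^2\max(1,|y|)^{2-\theta}\big\},
\]
which is nondecreasing in $\delta$. The first lemma rests on a bound for a smoothed Fisher information, a quantity studied by \citet{glpv22}. For a uniform law smoothed by a Gaussian, the resulting rate is among the examples in \citet{cv25}.

\begin{lemma}\label{l-hell}
For all $y$ and $0<\delta\leq1$, $h^2(y,\delta)\leq Cw(y,\delta)$. If $\theta<2$, there are $u_0\geq1$ and $\delta_0>0$ such that $h^2(y,\delta)\geq cw(y,\delta)$ whenever $|y|\geq u_0$ and $0<\delta\leq\delta_0$.
\end{lemma}

\begin{proof}
Recall that a density $p$ with Fisher information $\mathcal I(p)$ is at squared Hellinger distance at most $\mathcal I(p)t^2/8$ from its translate by $t$. Since $H^2\leq1$, the bound $H^2(F,F_t)\leq C|t|^\theta$ holds for all $t$. Adding independent noise does not increase $H$, so
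\[
h^2(y,\delta)\leq C\delta^\theta\qquad\text{and}\qquad h^2(y,\delta)\leq\mathcal I(g)\delta^2y^2/8 .
\]
This proves the upper bound if $\theta\in\{0,2\}$ or $|y|\leq1$.

Let $0<\theta<2$, $|y|>1$ and $s=1/y$. By scaling, $h(y,\delta)$ is the distance between the density $p(x)=Ef(x-s\xi)$ of $\epsilon_{0,1}+s\xi$ and its translate by $\delta$. Let $\varphi=g'/g$, so that $E\varphi(\xi)=0$. The density $p$ is absolutely continuous and, for almost all $x$,
\[
sp'(x)=E[\varphi(\xi)f(x-s\xi)]=E\big[\varphi(\xi)\{f(x-s\xi)-f(x-s\xi')\}\big].
\]
Factor the last difference as a difference of squares. The Cauchy--Schwarz inequality gives
\[
s^2p'(x)^2\leq4p(x)\,E\big[\varphi(\xi)^2\{f^{1/2}(x-s\xi)-f^{1/2}(x-s\xi')\}^2\big].
\]
Dividing by $p(x)$ and integrating,
\[
\mathcal I(p)\leq8s^{-2}E\big[\varphi(\xi)^2H^2(F,F_{s(\xi-\xi')})\big]\leq C|s|^{\theta-2}E\big[\varphi(\xi)^2|\xi-\xi'|^\theta\big]\leq C|y|^{2-\theta},
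\]
by Assumption \ref{a-g}. This completes the upper bound.

For the lower bound, we first find $B\geq1$ and $\delta_0\leq1$ such that
\begin{equation}\label{resolved}
h^2(y,\delta)\geq c\delta^\theta\qquad\text{if }B/|y|\leq\delta\leq\delta_0 .
\end{equation}
Again let $s=1/y$. If $0<\theta<2$, convexity of $H^2$ gives $H^2(F,p)\leq EH^2(F,F_{s\xi})\leq C|s|^\theta$. Hence $h(y,\delta)\geq c\delta^{\theta/2}-C|s|^{\theta/2}$, and (\ref{resolved}) follows for large $B$.

If $\theta=0$, let $x_0$ be an atom of mass $\pi_0$, and let $I=[x_0-\delta/4,x_0+\delta/4]$. Then
\begin{align*}
P\{\epsilon_{0,1}+s\xi\in I\}&\geq\pi_0P\{|\xi|\leq B/4\},\\
P\{\epsilon_{0,1}+\delta+s\xi\in I\}&\leq P\{|\xi|>B/4\}+P\{0<|\epsilon_{0,1}-x_0|\leq2\delta_0\}.
\end{align*}
For large $B$ and small $\delta_0$, the two probabilities differ by at least $\pi_0/2$, which gives (\ref{resolved}).

Finally, let $|y|\geq u_0=2B/\delta_0$ and $\delta<B/|y|$. Choose an integer $j$ with $B/|y|\leq j\delta\leq2B/|y|$. The triangle inequality and translation invariance give $h(y,j\delta)\leq jh(y,\delta)$. By (\ref{resolved}), $h^2(y,\delta)\geq cj^{-2}|y|^{-\theta}\geq c'\delta^2|y|^{2-\theta}$.
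\end{proof}

The next lemma collects standard facts on Hellinger processes \citep[Chapter V]{js03}, in the form we need.

\begin{lemma}\label{l-cm}
Let $P$ and $Q$ be laws of a finite sequence, with conditional densities $p_i$ and $q_i$ given the past. Let $h_i=H(p_i,q_i)$, $V=\sum_ih_i^2$ and $x>0$. Then:
\begin{itemize}
\item[(i)] $|P(\cA)-Q(\cA)|\leq\sqrt{2x}$ for every event $\cA\subset\{V\leq x\}$;
\item[(ii)] $\dtv(P,Q)\leq P\{V>x\}+\sqrt{2x}$, and $\dtv(P,Q)\leq3(E_PV)^{1/3}$;
\item[(iii)] $P\{\prod_iq_i\geq\prod_ip_i,\ V\geq x\}\leq e^{-x}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), we may take $x<1$. Let $Q'$ have conditional densities $q_i'=q_i$ if $\sum_{j\leq i}h_j^2\leq x$, and $q_i'=p_i$ otherwise. This is legitimate because $h_i$ depends only on the past, and $Q'=Q$ on $\{V\leq x\}$. With $h_i'=H(p_i,q_i')$, the product $\prod_i(q_i'/p_i)^{1/2}/(1-h_i'^2)$ has $P$-mean one, and $\prod_i(1-h_i'^2)\geq1-x$. Hence $H^2(P,Q')\leq x$, which proves (i).

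The first bound in (ii) follows by intersecting an arbitrary event with $\{V\leq x\}$. The second follows from Markov's inequality with $x=(E_PV)^{2/3}$. For (iii), apply Markov's inequality to $\prod_i(q_i/p_i)^{1/2}\exp(h_i^2)$, whose $P$-mean is at most one.
\end{proof}

Part (i) below is a weak form of the Kesten--Goldie theorem. We prove it because we allow lattice coefficients and an atom at zero.

\begin{lemma}\label{l-tail}
Fix $D<\infty$. The constants below may depend on $D$, and are uniform in $i\geq0$ and $|y_0|\leq D$.
\begin{itemize}
\item[(i)] If $\theta<2$ and $0<\kappa\leq2$, then for $u\geq1$,
\[
cu^{-\kappa}\leq P\{|\overline y_0|>u\}\leq Cu^{-\kappa},\qquad P_{\beta_0}\{|y_i|>u\}\leq Cu^{-\kappa}.
\]
\item[(ii)] If $\theta+\kappa>0$, then $E_{\beta_0}w(y_i,\delta)\leq C\omega(\delta)$ for $0<\delta\leq1/e$. If $\kappa=0$ or $\theta=2$, this holds with $D=\infty$.
\end{itemize}
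\end{lemma}

\begin{proof}
(i) Let $|A_0|\leq\overline a$ a.s. We have $E|A_0|^\kappa=1$, and $E|A_0|^s<1$ for $0<s<\kappa$. Put $\Pi_j=|A_1\cdots A_j|$, $\Pi_0=1$ and $\Pi^*=\sup_j\Pi_j$. The martingale $\Pi_j^\kappa$ tends to zero a.s. Stopping it when $\Pi_j$ first exceeds $u$ gives
\[
(\overline au)^{-\kappa}\leq P\{\Pi^*>u\}\leq u^{-\kappa},\qquad u\geq1 .
\]
The variable $\overline y_0$ is distributed as $\sum_{j\geq0}A_1\cdots A_j\xi_j$. Given the $A_j$, this sum has a density bounded by $\|g\|_\infty/\Pi^*$. So $P\{|\overline y_0|>u\}\geq P\{\Pi^*>4\|g\|_\infty u\}/2\geq cu^{-\kappa}$.

Both $|\overline y_0|$ and $|y_i|$ are stochastically dominated by $D\Pi^*+Z$, where $Z=\sum_j\Pi_j|\xi_j|$. For $k\in\mathbb Z$, let $Z_k=\sum_j|\xi_j|1\{e^k\leq\Pi_j<e^{k+1}\}$. The strong Markov property at the first visit to this strip, and Minkowski's inequality, give
\[
EZ_k^\nu\leq P\{\Pi^*\geq e^k\}\,E|\xi|^\nu\Big(\sum_{t\geq0}P\{\Pi_t>e^{-1}\}^{1/\nu}\Big)^\nu\leq C\min(1,e^{-\kappa k}).
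\]
The series converges because $P\{\Pi_t>e^{-1}\}\leq e^s(E|A_0|^s)^t$. On $\{\Pi^*\leq u\}$ we have $Z\leq\sum_{k\leq\log u}e^{k+1}Z_k$. As $\nu>\kappa$, the $L^\nu$ norm of this sum is at most $Cu^{1-\kappa/\nu}$. Markov's inequality yields $P\{Z>u\}\leq Cu^{-\kappa}$.

(ii) If $\kappa=0$ or $\theta=2$, then $w(y,\delta)\leq\delta^\theta=\omega(\delta)$. If $\kappa>2-\theta>0$, then $E|A_0|^{2-\theta}<1$, so $E_{\beta_0}|y_i|^{2-\theta}$ is bounded and the claim follows. If $0<\kappa\leq2-\theta$, insert (i) in the identity
\begin{equation}\label{Ew}
Ew(y_i,\delta)=\delta^2\Big(1+(2-\theta)\int_1^{1/\delta}u^{1-\theta}P\{|y_i|>u\}\,du\Big).\qedhere
\end{equation}
\end{proof}

The next two lemmas count large observations under $Q_m$, before or after the change.

\begin{lemma}\label{l-count}
Let $\theta<2$ and $0<\kappa\leq2$. Fix $p\geq1$, and suppose that $\Delta\geq m^{-p}$. For all large $m$, all blocks $\cB$ of $n$ integers exceeding $m/2$, and all $1\leq u\leq\Delta^{-p}$,
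\begin{align}
Q_m\{|y_{i-1}|\geq u\}&\leq Cu^{-\kappa},\qquad i\in\cB,\label{cnt1}\\
Q_m\{N_{\cB}(u)<cnu^{-\kappa}\}&\leq Cu^\kappa/n+C\Delta^{\kappa/2}.\label{cnt2}
\end{align}
\end{lemma}

\begin{proof}
Drive $y_i$ and $\overline y_i$ by the same errors. Their difference $\widetilde y_i=y_i-\overline y_i$ satisfies
\[
\widetilde y_i=(\beta_i+\epsilon_{i,1})\widetilde y_{i-1}+(\beta_i-\beta_0)\overline y_{i-1}.
\]
Let $s=\kappa(2p+1)/(2p+2)<\kappa$. Then $E|\overline y_0|^s<\infty$, and $E|\beta_i+\epsilon_{i,1}|^s\leq\rho<1$ for large $m$. Iterating, with Minkowski's inequality if $s\geq1$ and subadditivity otherwise, gives $E|\widetilde y_i|^s\leq C(\rho^i+\Delta^s)$. This is at most $C\Delta^s$ when $i\geq m/2-1$. Since $s-p(\kappa-s)=\kappa/2$, for $i\in\cB$ we obtain
\begin{equation}\label{couple}
P\{|\widetilde y_{i-1}|>u/2\}\leq C\Delta^su^{-s}\leq C\Delta^{\kappa/2}u^{-\kappa}.
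\end{equation}
Together with Lemma \ref{l-tail}(i), this proves (\ref{cnt1}).

Let $\chi(x)=\min\{(|x|/u-2)_+,1\}$ and $r=\kappa/2\leq1$. Then $E\chi(\overline y_0)\geq cu^{-\kappa}$, and $|\chi(x)-\chi(x')|\leq|x-x'|^r/u^r$. Let $y_t'$ follow the same recursion as $\overline y_t$ for $t\geq1$, starting from an independent copy $y_0'$ of $\overline y_0$. For $t\geq0$,
\begin{align*}
\big|\operatorname{Cov}(\chi(\overline y_0),\chi(\overline y_t))\big|
&=\big|E[\chi(\overline y_0)\{\chi(\overline y_t)-\chi(y_t')\}]\big|\\
&\leq u^{-r}(E|A_0|^r)^t\,E\big[1\{|\overline y_0|>2u\}(|\overline y_0|^r+|y_0'|^r)\big]\leq C(E|A_0|^r)^tu^{-\kappa},
\end{align*}
by Lemma \ref{l-tail}(i). So $\sum_{i\in\cB}\chi(\overline y_{i-1})$ has mean at least $cnu^{-\kappa}$ and variance at most $Cnu^{-\kappa}$. Also
\[
N_{\cB}(u)\geq\sum_{i\in\cB}\chi(\overline y_{i-1})-\sum_{i\in\cB}1\{|\widetilde y_{i-1}|>u/2\}.
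\]
Chebyshev's inequality for the first sum, and Markov's inequality with (\ref{couple}) for the second, give (\ref{cnt2}).
\end{proof}

For $\gamma\geq0$, let $S_i=\sum_{t=1}^i\log|A_t|$ and $L_i=\max_{1\leq j\leq i}(S_i-S_j)$. As in \citet[Lemma A.4]{ht16}, the bounded density of $\epsilon_{0,2}$ is used to bound $|y_i|$ from below.

\begin{lemma}\label{l-growth}
Let $\theta<2$ and $\gamma\geq0$. Each of the following holds with $Q_m$-probability tending to one.
\begin{itemize}
\item[(i)] For a given sequence $n^*\leq N=O(m)$,
\[
\max_{1\leq i\leq N}\big|\log|y_i|-L_i\big|\leq2\log N+C(N-n^*)\Delta .
\]
\item[(ii)] For given blocks $\cB$ of $n\leq m$ integers in $(m/2,n^*+n]$, with $n\Delta=o(m^{1/2})$, we have $N_{\cB}(\exp(m^{1/4}))\geq n/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L_i'$ be defined as $L_i$, with $A_t'=\beta_t+\epsilon_{t,1}$ in place of $A_t$. By Assumption \ref{a-bd}, $|L_i'-L_i|\leq C(N-n^*)\Delta$ for $i\leq N$ and large $m$. We have
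\[
y_i=y_0\prod_{t=1}^iA_t'+\sum_{j=1}^i\epsilon_{j,2}\prod_{t=j+1}^iA_t' .
\]
Hence $|y_i|\leq\exp(L_i')(C|y_0|+\sum_{j=1}^N|\epsilon_{j,2}|)$, and the last factor is at most $N^2$ with probability tending to one. Given the $A_t'$, the density of $y_i$ is bounded by $\|g\|_\infty\exp(-L_i')$. So $|y_i|<N^{-2}\exp(L_i')$ has probability at most $2\|g\|_\infty N^{-2}$. A union bound proves (i).

For (ii), note that $L_i$ is distributed as $\max_{0\leq j<i}S_j$. By Donsker's theorem if $\gamma=0$, and the law of large numbers if $\gamma>0$, we have $\sup_{i\geq m/2-1}P\{L_i<t_m\}\rightarrow0$ for every $t_m=o(m^{1/2})$. By Markov's inequality, the proportion of $i\in\cB$ with $L_{i-1}<t_m$ tends to zero in probability. Now use (i) with $N=n^*+n$ and $t_m=m^{1/4}+2\log N+Cn\Delta$.
\end{proof}

\begin{lemma}\label{l-det}
Let Assumptions \ref{a-iid} and \ref{a-env} hold, and let $\beta_i$ be any nonrandom sequence. There is an event $\cE_m$, whose complement has probability at most the bound in Theorem \ref{t-null}, on which the following hold.
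\begin{itemize}
\item[(i)] $\max_{1\leq i\leq n}|\epsilon_{i,2}|\leq K_n$ for all $n>m$.
\item[(ii)] If $\beta_1=\dots=\beta_{m+k}$, then $\widehat\tau_m>k$.
\item[(iii)] Let (\ref{alt}) and Assumption \ref{a-int} hold, and let $m$ be large. Suppose that, for some $n>n^*$ and some $u=2^j\geq4K_n/(c_0\Delta)$ with $j\leq n^2$,
\[
\min\big\{N_{(0,n^*]}(u),N_{(n^*,n]}(u)\big\}\geq C_0\Delta^{-\theta}\log n,
\]
where $C_0$ is a constant depending only on $c_0$. Then $\widehat\tau_m\leq n-m$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the Vapnik--Chervonenkis relative deviation inequalities \citep[Theorem 5.1]{bbl05}. Let $\widetilde F$ be the empirical law of $N$ independent draws from $F$, and consider a class of sets $I$ with shatter function $\mathcal S$. Then each of
\[
\sup_I\frac{F(I)-\widetilde F(I)}{F(I)^{1/2}}\qquad\text{and}\qquad\sup_I\frac{\widetilde F(I)-F(I)}{\widetilde F(I)^{1/2}}
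\]
exceeds $x$ with probability at most $4\mathcal S(2N)\exp(-Nx^2/4)$. For intervals, $\mathcal S(2N)\leq4N^2$. Therefore
\begin{equation}\label{vc}
\sup_I\big|\widetilde F(I)^{1/2}-F(I)^{1/2}\big|\leq6\big((\log n)/N\big)^{1/2}
\end{equation}
fails with probability at most $32N^2n^{-9}$.

Fix $t\geq0$ and $u$. List the $\epsilon_{i,1}$ for the successive $i>t$ with $|y_{i-1}|\geq u$, and extend the list by independent draws from $F$ if it is finite. Selection depends only on the past, so the list is i.i.d. with law $F$, by Doob's optional skipping theorem.

Let $\cE_m$ be the event that (i) holds, and that (\ref{vc}) holds for the first $N$ terms of the list, for all $n>m$, $0\leq t<n$, $1\leq N\leq n$ and $u=2^j$ with $0\leq j\leq n^2$. The second requirement fails with probability at most $\sum_{n>m}2n^4\cdot32n^{-7}\leq32m^{-2}$. On $\cE_m$, (\ref{vc}) applies to the empirical law $\widetilde F_{\cB,u}$ of the selected $\epsilon_{i,1}$, for every block and height in (\ref{det}). Moreover, by (\ref{ratio}), each selected ratio is within $\mu=K_n/u$ of $\beta_i+\epsilon_{i,1}$.

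If the coefficient equals $\beta$ on both blocks, then
\[
\widehat F_{\cB,u}(I)\leq\widetilde F_{\cB,u}(I^{[\mu]}-\beta),\qquad\widehat F_{\cB',u}(I^{[2\mu]})\geq\widetilde F_{\cB',u}(I^{[\mu]}-\beta).
\]
By (\ref{vc}), the ratio in (\ref{det}) is at most $6\log^{1/2}n$. This proves (ii).

For (iii), take $I$ from Assumption \ref{a-int} with $\delta=\Delta$. Label the blocks $(0,n^*]$ and $(n^*,n]$ as $\cB$ and $\cB'$, in such an order that their coefficients $b$ and $b'$ satisfy $F(I^{[c_0\Delta]}+b-b')\leq(1-c_0)F(I)$. Let $I_1=I^{[\mu]}+b$. Since $4\mu\leq c_0\Delta$,
\[
\widehat F_{\cB,u}(I_1)\geq\widetilde F_{\cB,u}(I),\qquad\widehat F_{\cB',u}(I_1^{[2\mu]})\leq\widetilde F_{\cB',u}(I^{[c_0\Delta]}+b-b').
\]
Using (\ref{vc}) and $F(I)\geq c_0\Delta^\theta$,
\[
T_m(n-m)\geq\Big\{\tfrac12\big(1-\sqrt{1-c_0}\big)\sqrt{c_0C_0}-6\Big\}\log^{1/2}n .
\]
This exceeds $6\log^{1/2}n$ when $C_0$ is large enough.
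\end{proof}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{t-null}]
The inequality is Lemma \ref{l-det}(ii). By the Borel--Cantelli lemma, a.s. $|\epsilon_{n,2}|\leq K_n$ for all large $n$. Since $K_n$ increases to infinity, a.s. $\max_{1\leq i\leq n}|\epsilon_{i,2}|\leq K_n$ for all large $n$. So the bound tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-lower}]
For laws $P,Q$ with densities $p,q$, and any event $\cA$,
\[
P(\cA)+Q(\cA^c)\geq1-\dtv(P,Q)=\int\min(p,q).
\]
The laws $P_{\beta_A}$ and $Q_m$ have the same transition kernels after time $n^*$. Their distance is therefore the distance between the laws of $(y_1,\dots,y_{n^*})$ under $\beta_A$ and under $\beta_0$. The restrictions of $P_{\beta_0}$ and $Q_m$ to $(y_1,\dots,y_{n^*+\ell})$ differ only in the last $\ell$ kernels. In both cases we compare $\beta_0$ with $\beta_A$ over $n$ consecutive steps, where $n=n^*=O(m)$ or $n=\ell$.

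Lemmas \ref{l-hell}, \ref{l-cm}(ii) and \ref{l-tail}(ii), with expectations taken under $\beta_0$, give
\begin{equation}\label{tv}
\dtv\leq C(n\,\omega(\Delta))^{1/3}.
\end{equation}
This accounts for the first term in $\Lambda$.

For the second term, choose $D\geq|y_0|$ and $t_0$ such that the chain with coefficient $\beta_0$, started anywhere in $[-D,D]$, lies in $[-D,D]$ after any given number $t\geq t_0$ of steps with probability at least $3/4$. If $\kappa=0$ or $\theta=2$, take $D=\infty$. Otherwise, a finite $D$ exists because $E|y_t|^s\leq(E|A_0|^s)^tD^s+C$ for $0<s<\min(\kappa,1)$, with $C$ free of $D$.

Let $t=\lfloor c/\omega(\Delta)\rfloor$, which exceeds $t_0$ for large $m$. Let $p_x$ and $q_x$ be the densities of $t$ steps started at $x$, under $\beta_0$ and $\beta_A$. The bound (\ref{tv}) is uniform over starting points $|x|\leq D$. For small $c$, it gives $\dtv(p_x,q_x)\leq1/4$, and hence
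\[
\int\min(p_x,q_x)\,1\{|y_t|\leq D\}\geq1/2,\qquad|x|\leq D .
\]
Cut the $n$ steps into $\lceil n/t\rceil\leq1+Cn\,\omega(\Delta)$ stretches of length $t$. The last one may be shorter, and needs no condition on its endpoint. The minimum of two products is at least the product of the minima, and the first stretch starts in $[-D,D]$ with probability at least $1/2$. Therefore $\int\min(p,q)\geq2^{-2-Cn\omega(\Delta)}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-exact}]
Necessity follows from Theorem \ref{t-lower}, because $\Lambda(x)\geq e^{-x}/4$ and $\beta_A\rightarrow\beta_0$. Sufficiency in (i) follows from (ii) with $\ell_m=m$. So suppose that $\min(m,\ell_m)\,\omega(\Delta)\rightarrow\infty$. In particular, $\Delta\geq m^{-p}$ for some $p\geq3$ and all large $m$. Let
\[
n=\min\big\{\ell_m,\lfloor m/2\rfloor,\lfloor\log(1/\Delta)/\omega(\Delta)\rfloor\big\},\qquad R=n\,\omega(\Delta),
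\]
so that $R\rightarrow\infty$ and $R\leq\log(1/\Delta)$.

Consider the two pairs $(\cB,b)=((m-n,m],\beta_0)$ and $(\cB,b)=((n^*,n^*+n],\beta_A)$. For each, we construct an event $\cA$, determined by $\{(y_{i-1},y_i):i\in\cB\}$, such that for some fixed $\eta>0$
\begin{equation}\label{accept}
Q_m(\cA)\rightarrow1,\qquad\sup\big\{P_\beta(\cA):|\beta-\beta_0|\leq\eta,\ |\beta-b|\geq\Delta/2\big\}\rightarrow0 .
\end{equation}
Set $\tau_m=k^*+n$ if both events occur, and $\tau_m=\infty$ otherwise. Every $\beta$ is at distance at least $\Delta/2$ from $\beta_0$ or from $\beta_A$, so (\ref{accept}) proves the theorem.

\smallskip
\textit{The case $\omega(\delta)=\delta^2$.} Let $\widehat\beta$ be the WLS estimator on $\cB$, with weights $1/(1+y_{i-1}^2)$. If the coefficient on $\cB$ is $\beta$, then
\[
\widehat\beta-\beta=\Big(\sum_{i\in\cB}\frac{y_{i-1}^2}{1+y_{i-1}^2}\Big)^{-1}\sum_{i\in\cB}\frac{\epsilon_{i,1}y_{i-1}^2+\epsilon_{i,2}y_{i-1}}{1+y_{i-1}^2}.
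\]
The second sum is a martingale with variance at most $Cn$. Given the past, $|y_i|\geq1/(4\|g\|_\infty)$ has probability at least $1/2$. By Chebyshev's inequality for martingales, the first sum is at least $cn$ with probability $1-O(1/n)$. So $\widehat\beta-\beta=O_P(n^{-1/2})$, uniformly in $\beta$. As $n\Delta^2\rightarrow\infty$, the event $\cA=\{|\widehat\beta-b|<\Delta/4\}$ satisfies (\ref{accept}).

\smallskip
\textit{The remaining cases.} Here $\theta<2$ and $\lambda=\theta+\kappa\in(0,2]$. We compare likelihoods on a grid, following the discretisation method of \citet{lc73}. Fix $\eta$ with $2\eta\leq\min\{\delta_0,(2u_0)^{-4}\}$, and let $V(\delta)=\sum_{i\in\cB}h^2(y_{i-1},\delta)$. We claim that, with $Q_m$-probability tending to one,
\begin{equation}\label{Vlow}
V(\delta)\geq cn\,\omega(\delta)\qquad\text{for all }\Delta/4\leq\delta\leq2\eta .
\end{equation}

If $\kappa=0$, then $n\Delta\leq m^{1/2}(n\Delta^2)^{1/2}\leq m^{1/2}(\Delta^{2-\theta}\log(1/\Delta))^{1/2}=o(m^{1/2})$. Lemma \ref{l-growth}(ii) provides $n/2$ indices with $|y_{i-1}|\geq\max(u_0,4/\Delta)$. By Lemma \ref{l-hell}, each contributes at least $c\delta^\theta$, and (\ref{Vlow}) follows.

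If $\kappa>0$, let $U=\Delta^{-1}$ when $\lambda<2$, and $U=\Delta^{-1/2}$ when $\lambda=2$. In both cases $U^\kappa\omega(\Delta)\leq1$. The sum of the bounds (\ref{cnt2}) over the powers of two in $[1,8U]$ is thus at most $C/R+C\Delta^{\kappa/2}\log(1/\Delta)\rightarrow0$. By monotonicity, with probability tending to one, $N_{\cB}(u)\geq cnu^{-\kappa}$ for all $1\leq u\leq4U$. Lemma \ref{l-hell} then gives
\[
V(\delta)\geq c\delta^2\int_{u_0}^{1/\delta}u^{1-\theta}N_{\cB}(u)\,du\geq c'n\delta^2\int_{u_0}^{\min(1/\delta,4U)}u^{1-\lambda}\,du .
\]
If $\lambda<2$, the upper limit is $1/\delta\geq2u_0$. If $\lambda=2$, it is at least $\delta^{-1/2}$, while $u_0\leq\delta^{-1/4}$. In both cases we obtain (\ref{Vlow}).

Now let $J=\lceil R^{4/\lambda}\rceil$ and $d=\Delta/J$. The function $\omega(\delta)/\delta^{\lambda/2}$ is nondecreasing on $(0,1/e]$, and $\omega(\Delta/4)\geq\omega(\Delta)/16$. Hence
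\[
n\,\omega(d)\leq1/R,\qquad n\,\omega(\delta)\geq cR(\delta/\Delta)^{\lambda/2}\quad\text{for }\Delta/4\leq\delta\leq2\eta .
\]
Under $Q_m$, we have $E\sum_{i\in\cB}w(y_{i-1},d)\leq Cn\,\omega(d)\leq C/R$. This is immediate if $\kappa=0$. Otherwise it follows from (\ref{Ew}) and (\ref{cnt1}), because $1/d\leq\Delta^{-2}$ for large $m$.

Let $\mathcal T$ be the set of integers $t$ with $\Delta/4\leq|t|d\leq2\eta$. We have shown that, for a suitable $c$, the event
\[
\cG=\Big\{V(|t|d)\geq cR(|t|/J)^{\lambda/2}\text{ for all }t\in\mathcal T\Big\}\cap\Big\{\sum_{i\in\cB}w(y_{i-1},d)\leq R^{-1/2}\Big\}
\]
satisfies $Q_m(\cG)\rightarrow1$. Let $\mathcal L(\beta)$ be the product over $\cB$ of the transition densities with coefficient $\beta$, and define
\[
\cA=\cG\cap\{\mathcal L(b)>\mathcal L(b+td)\text{ for all }t\in\mathcal T\}.
\]

We apply Lemma \ref{l-cm} conditionally on the observation preceding $\cB$. Under $Q_m$ the coefficient on $\cB$ is $b$, so part (iii) gives
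\[
Q_m(\cG\setminus\cA)\leq2\sum_{t\geq J/4}\exp\{-cR(t/J)^{\lambda/2}\}\leq CJe^{-c'R}\rightarrow0 .
\]
Next, let $\beta$ be as in (\ref{accept}). For large $m$, there is a $t\in\mathcal T$ such that $b'=b+td$ is within $d$ of $\beta$. When the coefficient on $\cB$ is $b'$, part (iii) shows that $\cA$ has conditional probability at most $e^{-c'R}$. On $\cA$, Lemma \ref{l-hell} and the monotonicity of $w$ give $V(|\beta-b'|)\leq CR^{-1/2}$. By part (i),
\[
P_\beta(\cA)\leq e^{-c'R}+CR^{-1/4},
\]
uniformly in such $\beta$. This proves (\ref{accept}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-feas}]
By Lemma \ref{l-det}(ii), $\widehat\tau_m>k^*$ on $\cE_m$, and $Q_m(\cE_m)\rightarrow1$. Let $u$ be the smallest power of two which is at least $4K_{n^*+m}/(c_0\Delta)$. By (\ref{feas}), $\Delta\leq m^{-\zeta}$ and $K_n\leq n$, there is a $p\geq1$ with $\Delta\geq m^{-p}$ and $u\leq\Delta^{-p}$ for large $m$. In particular, $u$ is bounded by a power of $m$.

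By Lemma \ref{l-det}(iii), it suffices to find $\ell\leq\ell_m$ such that, for both $\cB=(m-\ell,m]$ and $\cB=(n^*,n^*+\ell]$,
\begin{equation}\label{enough}
N_{\cB}(u)\,\Delta^\theta/\log m\rightarrow\infty\qquad\text{in probability}.
\end{equation}
If $\kappa>0$, take $\ell=\ell_m$. By (\ref{feas}), $\ell u^{-\kappa}\Delta^\theta/\log m\rightarrow\infty$, so (\ref{enough}) follows from (\ref{cnt2}).

If $\kappa=0$, take $\ell=\min\{\ell_m,\lfloor\Delta^{-\theta}\log^2m\rfloor\}$. Then $\ell\Delta^\theta/\log m\rightarrow\infty$, and $\ell\Delta\leq m^{1/2}\Delta^{1-\theta/2}\log m=o(m^{1/2})$. So (\ref{enough}) follows from Lemma \ref{l-growth}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-atom}]
Let $z=\log(1/\Delta)$ and $M=\max_{1\leq i<n^*}\log|y_i|$. Note that $cm^{1/2}\leq z\leq Cm$ for large $m$. By Lemma \ref{l-growth}(i),
\[
M=\max_{1\leq j\leq i<n^*}(S_i-S_j)+O_P(\log m).
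\]
If $\gamma>0$, this maximum is $S_{n^*}+O_P(1)$, because $\min_jS_j$ and, by time reversal, $\max_{i\leq n^*}S_i-S_{n^*}$ are bounded in probability. The central limit theorem then applies. If $\gamma=0$, the maximum divided by $v\sqrt{n^*}$ converges in distribution to $\sup_{0\leq s\leq t\leq1}(W(t)-W(s))$, by Donsker's theorem. By L\'evy's theorem, this has the law of $\sup_{0\leq t\leq1}|W(t)|$. Both limit laws are continuous, so
\begin{equation}\label{record}
Q_m\{M>z+t_m\}\rightarrow\Psi(x)\qquad\text{whenever }t_m=o(m^{1/2}).
\end{equation}

(i) As in the proof of Theorem \ref{t-lower}, $\dtv(Q_m,P_{\beta_A})$ is determined by the first $n^*$ observations. On $\{M\leq z-\log m\}$, Lemma \ref{l-hell} gives
\[
\sum_{i=1}^{n^*}h^2(y_{i-1},\Delta)\leq Cn^*\Delta^2(1+y_0^2+e^{2M})\leq C/m .
\]
By Lemma \ref{l-cm}(ii) and (\ref{record}), $\dtv(Q_m,P_{\beta_A})\leq\Psi(x)+o(1)$. Together with (\ref{level}), this proves (i).

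(ii) By (i) and Theorem \ref{t-null}, only a lower bound on the power is needed. Fix an integer $D\geq3$ and let $n=Dn^*$. Let $u=2^j$ be the smallest power of two exceeding $\exp(z+m^{1/4})$. Assumption \ref{a-int} holds because $\theta=0$. For large $m$, we have $j\leq n^2$ and $u>\max\{n,|y_0|,4K_n/(c_0\Delta)\}$.

On $\cE_m$, $|y_i|\leq C|y_{i-1}|+n$ for $i\leq n$. Thus $\log\max(|y_i|,n)$ rises by at most a constant in each step. Consequently, if $\log|y_i|>z+2m^{1/4}$ for some $i<n$, then $i>cm^{1/4}$, and the $\lfloor cm^{1/4}\rfloor$ observations ending at $y_i$ all have modulus at least $u$. Hence, for large $m$, on the event
\[
\cE_m\cap\{M>z+2m^{1/4}\}\cap\{\log|y_{n-1}|>z+2m^{1/4}\},
\]
both $N_{(0,n^*]}(u)$ and $N_{(n^*,n]}(u)$ are at least $\lfloor cm^{1/4}\rfloor\geq C_0\log n$. Lemma \ref{l-det}(iii) gives $\widehat\tau_m<\infty$ there.

It remains to bound the probability of the third event. By Lemma \ref{l-growth}(i), $\log|y_{n-1}|=L_{n-1}+O_P(\log m)$. If $\gamma>0$, then $L_{n-1}/n^*\rightarrow D\gamma$ in probability while $z/n^*\rightarrow\gamma$, so the probability tends to one. If $\gamma=0$, it tends to $P\{D^{1/2}|W(1)|>x\}$, which is arbitrarily close to one for large $D$. Using (\ref{record}) and letting $D\rightarrow\infty$, we conclude that $\liminf_mQ_m\{\widehat\tau_m<\infty\}\geq\Psi(x)$.
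\end{proof}

\end{document}
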